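\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bY}{\mathbb{Y}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\eps}{\varepsilon}

\title{Information width from one identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratsaby extended Kolmogorov's combinatorial information from sets to
properties of sets. He gave a formula for the information width, the most
information that a property of given description complexity can convey, and
he estimated the information in four properties of binary function classes.
How much work do these results need? We show that the width formula follows
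by discarding the negative terms of one sum. The same sum, with Hoeffding's
inequality, treats the four properties without random matrices or normal
integrals. Several of the original estimates are false as stated. We prove
each estimate wherever it is true and find the correct information value
elsewhere.
\end{abstract}

\section{Introduction}

In Kolmogorov's combinatorial approach \cite{Kol}, learning that an unknown
element of a finite set $\bY$ lies in a subset $G$ is worth
$\log(|\bY|/|G|)$ bits. (Logarithms are to base $2$.) Often one learns less
than this. A learning algorithm may be told that its target belongs to a
class of small Vapnik--Chervonenkis (VC) dimension without being told which
class. Ratsaby \cite{R06,R08} proposed to value such a statement by
averaging Kolmogorov's quantity over all sets with the stated property, and
to price it by how rare the property is.

The paper \cite{R08} contains five theorems. Theorem~1 gives the largest
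value available at a given price, the \emph{information width}. It is proved
by evaluating a greedy family and comparing other families with it through
exchanges of sets. Theorems~2--5, which are called the main results there,
concern particular properties of classes of binary functions. Their proofs
build on Ycart and Ratsaby \cite{YR}. They condition on the size of a random
class, replace the class by a random matrix, establish threshold lemmas,
invert the conditioning, and approximate the resulting sums by normal
integrals. We know of no later simplification. The related problem of
counting classes of small VC-dimension is studied in \cite{AMY,BMW}.

\section{Overview}

We treat all five theorems, and number ours to match. The method is to
measure each set against a common reference size $r$, as in identity
\eqref{id} below.

Section~\ref{width} proves the width theorem at full strength and identifies
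all the maximizers. No two families are compared, and the entropy of the
extremal family is never computed. The original proof of this theorem is
already short, so here the saving is modest.

The larger saving is for binary function classes (Section~\ref{binary}). One
short lemma replaces the random matrix model, its four lemmas and the
integrals. Theorems~2--5 of \cite{R08} cannot be proved as printed, because
each fails for some parameters that it allows. Our versions hold for all
parameters. Section~\ref{comparison} deduces the original estimates from
them in exactly the cases where they are true.

The tools are classical. The argument for Theorem~\ref{t1} is the usual one
for the Neyman--Pearson lemma \cite{NP} and the bathtub principle
\cite[Theorem~1.14]{LL}. Lemma~\ref{cover} is a standard combination of a
tail bound and a union bound. One case of Theorem~\ref{t4}, which lies
outside the range where the original is true, borrows the container idea of
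Kleitman and Winston \cite{KW}.

\section{Combinatorial formulation}

Let $\bY$ be a set of $N$ elements. A \emph{property} is a non-empty family
$\mM$ of non-empty subsets of $\bY$. The empty set cannot contain the target
and has no entropy, and the proof of Theorem~1 in \cite{R08} also excludes
it.

\begin{definition}[\cite{R08}]
The \emph{information} and the \emph{description complexity} of $\mM$ are
\[
I(\mM)=\frac1{|\mM|}\sum_{G\in\mM}\log\frac{N}{|G|},
\qquad
\ell(\mM)=N-\log|\mM| .
\]
\end{definition}

In the notation of \cite{R08}, $\mM$ is the collection indexed by $Z_x$,
these quantities are $I(x:\bY)$ and $\ell(x)$, and $|\mathbb Z|=2^N$. For
every real $r>0$ we have
\begin{equation}\label{id}
I(\mM)=\log\frac Nr+\frac1{|\mM|}\sum_{G\in\mM}\log\frac r{|G|}.
\end{equation}

\section{Information width}\label{width}

\begin{definition}[\cite{R08}]
The (acquirer's) \emph{information width} is
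$I^*(l)=\max\{I(\mM):\ell(\mM)=l\}$.
\end{definition}

Here $K=2^{N-l}$ must be an integer, since it is the number of sets in
$\mM$.

\begin{theorem}\label{t1}
Let $1\le l\le N$, and let $r$ be the least positive integer with
$\sum_{i=1}^r\binom Ni\ge K$. Then
\begin{equation}\label{formula}
I^*(l)=\log\frac Nr+\frac1K\sum_{1\le i<r}\binom Ni\log\frac ri .
\end{equation}
\end{theorem}

\begin{proof}
The term of $G$ in \eqref{id} has the sign of $r-|G|$. Dropping the negative
terms and adding any missing positive ones gives
\begin{equation}\label{ineq}
I(\mM)\le\log\frac Nr+\frac1{|\mM|}\sum_{1\le i<r}\binom Ni\log\frac ri ,
\end{equation}
with equality exactly when $\mM$ contains every non-empty set of size below
$r$ and no set of size above $r$. By the choice of $r$, some family of $K$
sets does so.
\end{proof}

\begin{remark}
Expanding the logarithms puts \eqref{formula} in the form printed in
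\cite{R08},
\[
I^*(l)=\log N-\frac1K\Biggl(\sum_{i=2}^{r-1}\binom Ni\log i
+\biggl(K-\sum_{i=1}^{r-1}\binom Ni\biggr)\log r\Biggr).
\]
Inequality \eqref{ineq} holds for every real $r>0$, and we use this freedom
later.
\end{remark}

\section{Binary function classes}\label{binary}

Now let $\bY=F=\{0,1\}^{[n]}$, where $[n]=\{1,\dots,n\}$, so that $N=2^n$. A
\emph{class} is a non-empty subset of $F$. It \emph{shatters}
$E\subseteq[n]$ if its members realize all $2^{|E|}$ patterns on $E$, and
$\VC(G)$ is the largest size of a set shattered by $G$. The four properties
of \cite{R08} are:
\begin{itemize}
\item $\mL_d$: there are $d$ points at which all members of $G$ agree;
\item $\mV_d^c$: $\VC(G)\ge d$;
\item $\mV_d$: $\VC(G)<d$;
\item $\mV_d(S_m)$: $\VC(G)<d$, and all members of $G$ agree with a given
labeled sample $S_m$ of $m$ distinct points.
\end{itemize}
Limits are taken as $n\to\infty$, and $d,m\in[n]$ may depend on $n$ in any
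way. As in \cite{R08}, $a_n\approx b_n$ means $a_n/b_n\to1$. We write
$k=n-d$. The proofs are in Section~\ref{technical}.

\begin{theorem}\label{t2}
For some $\theta\in[0,2]$, and with an absolute implied constant,
\[
I(\mL_d)=d+1+O\Bigl(\sqrt{(k+2)2^{-k}}\Bigr),
\qquad
\ell(\mL_d)=2^n-2^{k}-d-\log\binom nd+\theta .
\]
\end{theorem}

\begin{remark}
Fixing $d$ values of the target is worth $d$ bits. The extra bit appears
because a typical class contains half of the remaining functions.
\end{remark}

\begin{theorem}\label{t3}
Let $\beta=-\log\bigl(1-2^{-2^k}\bigr)$, so that $0<\beta\le1$. Then
\[
I(\mV_d^c)=1-\beta+o(1),
\qquad
2^d\beta-\log\binom nd\le\ell(\mV_d^c)\le2^d\beta .
\]
\end{theorem}

For the last two properties put
\[
B(n,d)=\sum_{0\le i<d}\binom ni,
\qquad
\lambda(n,d)=n+1-\log B(n,d),
\]
and note that $1\le\lambda(n,d)\le n+1$.

\begin{theorem}\label{t4}
$I(\mV_d)\approx\lambda(n,d)$.
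\end{theorem}

\begin{theorem}\label{t5}
$I(\mV_d(S_m))\approx m+\lambda(n-m,d)$, and
$2^n-2^{n-m}\le\ell(\mV_d(S_m))\le2^n$.
\end{theorem}

\section{Comparison}\label{comparison}

The table gives the necessary and sufficient condition for each assertion of
\cite{R08} to hold, under the hypotheses made there.
\begin{center}
\begin{tabular}{c|c|c}
Theorem of \cite{R08} & information & description complexity\\ \hline
2 & $d\to\infty$ & $d\to\infty$\\
3 & $n-d\to\infty$ & never\\
4 & $\lambda(n,d)\to1$ & an identity, see below\\
5 & $\lambda(n-m,d)=o(m)$ & $m\to\infty$
\end{tabular}
\end{center}
To verify it we simplify the printed expressions. Let $\phi$ and $\Phi$ be
the standard normal density and distribution function.

\paragraph{Property $\mL_d$.}
The printed information value is
\[
n-\frac{\Phi(-a)\log\mu+2^{-k/2}\phi(a)+O(2^{-k})}{1-q},
\]
where $\mu=2^n/(1+2^d)$, $q=(1+2^{-d})^{-2^n}$ and
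$a=2(1+2^{-d})2^{-k/2}-2^{k/2}$. Since $\frac23 2^k\le\mu\le2^k$,
$q\le e^{-\mu}$ and $a\le3-2^{k/2}$, it equals $\log(1+2^d)+O(2^{-k})$. The
printed complexity is $2^n/(1+2^{-d})+O(n\log n)$. Theorem~\ref{t2} gives
$I\approx d+1$ and $\ell\approx2^n(1-2^{-d})$. So both estimates hold when
$d\to\infty$, and both fail along any subsequence on which $d$ is constant.

\paragraph{Property $\mV_d^c$.}
With $a=(2^n-2^{d+1})2^{-n/2}$, the printed information value reduces to
\[
1-\frac{2^{-n}a^2\phi(a)}{2^{n/2}\Phi(a)+\phi(a)} .
\]
For $d<n$ we have $a\ge0$, and this tends to $1$. For $d=n$ it is positive,
while $I(\mV_n^c)=0$. By Theorem~\ref{t3} the estimate holds exactly when
$\beta\to0$, that is, when $k\to\infty$. The printed complexity, claimed for
$d>\log n$, is at least $d2^d-n-\log n\ge(d-2)2^d$. The true value is at
most $2^d$.

\paragraph{Property $\mV_d$.}
The claim is that $I(\mV_d)\to1$ when $n<d2^d$. By Theorem~\ref{t4} this
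holds exactly when $\lambda(n,d)\to1$. By the central limit theorem, an
equivalent condition is $(d-n/2)/\sqrt n\to+\infty$. For
$d=\lceil\sqrt n\rceil$, for example, $I(\mV_d)\approx n$. The complexity
assertion is $2^{-\ell(\mV_d)}+2^{-\ell(\mV_d^c)}=1$. This is immediate if
the empty set is counted in $\mV_d$, but it must be used with the value of
$\ell(\mV_d^c)$ from our Theorem~\ref{t3}.

\paragraph{Property $\mV_d(S_m)$.}
The information claim is $I\approx m$, so its entry follows from
Theorem~\ref{t5}. Under the hypothesis $n<d2^d$, the printed complexity is
$2^n(1-\log(1+2^{-m}))+O(n)$. By Theorem~\ref{t5} this is correct when
$m\to\infty$. For constant $m$ it is too small by a factor bounded away from
$1$, because $\log(1+u)>u$ for $0<u<1$.

\medskip
One source of the discrepancies is the proof of Lemma~3 in \cite{R08}. It
needs independent uniform elements of $F$ to be distinct with probability
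tending to $1$, uniformly for up to $N$ elements. For $N$ elements that
probability is $N!/N^N$, which tends to $0$.

\section{Conclusions}

All five theorems come from choosing $r$ in \eqref{id}. For the width, $r$
is the size at which the count of small sets reaches $K$. For a particular
property, $r$ is close to the size of a typical member, and a crude count of
the members is enough to find it. It would be interesting to know the
provider's width of \cite{R08}, which involves a further minimum over target
sets and is not computed there or here.

\section{Technical results}\label{technical}

We use two textbook facts.
\begin{itemize}
\item \emph{Hoeffding's inequality} \cite{Hoe}. A sum of $j$ independent
random variables with values in $[0,b]$ differs from its mean by more than
$u>0$ with probability at most $2e^{-2u^2/(jb^2)}$.
\item \emph{The Sauer--Shelah lemma} \cite{Sau,She}. If $G\subseteq F$ and
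$\VC(G)<d$, then $|G|\le B(n,d)$.
\end{itemize}

\subsection{A covering lemma}

\begin{lemma}\label{cover}
Suppose that every member of a property $\mM$ is contained in one of $T$
given sets, each of size $s\ge2$. Put $A=sT2^s/|\mM|$ and
$\eps=\sqrt{(\log A)/s}$. If $\eps\le1/4$, then
\[
\Bigl|I(\mM)-\log\frac{2N}s\Bigr|\le5\eps .
\]
\end{lemma}

\begin{proof}
Take $r=s/2$ in \eqref{id}, and note that $A\ge s\ge2$. By Hoeffding's
inequality, the number of members with $\bigl||G|-r\bigr|>\eps s$ is at most
\[
2T2^se^{-2\eps^2s}\le2T2^s/A^2\le T2^s/A=|\mM|/s .
\]
Each of them has $|\log(r/|G|)|\le\log s$. Every other member has
$|\log(r/|G|)|\le4\eps$, because $|\log(1+u)|\le2|u|$ for $|u|\le1/2$. So
the average in \eqref{id} has absolute value at most
$4\eps+(\log s)/s\le4\eps+\eps^2\le5\eps$.
\end{proof}

\subsection{Proofs}

A \emph{subcube} is the set of all functions in $F$ with prescribed values
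on some subset of $[n]$. To prove a limit, it suffices to show that every
subsequence has a further subsequence along which it holds. We may therefore
assume that a parameter such as $k$ or $\lambda$ either converges or tends
to infinity.

\subsubsection{Proof of Theorem \ref{t2}}

A class is in $\mL_d$ exactly when it lies in one of the $2^d\binom nd$
subcubes of size $s=2^k$. Assign each such class to one of these subcubes
that contains it, and let $\mM_C$ be the family assigned to $C$. Two
opposite vertices of $C$ agree only on the $d$ prescribed coordinates, so no
other subcube of size $s$ contains both. Every subset of $C$ that contains
these two vertices is therefore assigned to $C$, and
\[
2^{s-2}\le|\mM_C|\le2^s .
\]
Summing over $C$ gives $\ell(\mL_d)$.

If $k\ge8$, apply Lemma~\ref{cover} to $\mM_C$ with $T=1$. Here
$\eps^2\le(k+2)2^{-k}\le1/16$ and $\log(2N/s)=d+1$. This proves the estimate
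for each $I(\mM_C)$, and hence for their weighted average $I(\mL_d)$. If
$k\le7$, the trivial bounds $d\le I(\mL_d)\le n$ suffice. \qed

\subsubsection{Proof of Theorem \ref{t3}}

A class shatters a given $d$-set $E$ exactly when it meets each of the $2^d$
subcubes obtained by prescribing values on $E$. There are
$(2^{2^k}-1)^{2^d}=2^{N-2^d\beta}$ such classes, and there are $\binom nd$
sets $E$. This gives both bounds on $\ell(\mV_d^c)$.

If $k\to\infty$, then $\beta\to0$. Lemma~\ref{cover} with $T=1$ and $s=N$
has $\eps^2\le(n+2^d)/2^n\to0$, so $I(\mV_d^c)\to1$. This is the case in
which the original estimate is true.

Suppose instead that $k$ is constant. A uniformly random class shattering
$E$ is a union of independent, uniformly random non-empty subsets of the
$2^d$ subcubes. Its mean size is $r=2^{\beta-1}N$. Apply Hoeffding's
inequality and sum over the at most $2^n$ sets $E$. The proportion of
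$G\in\mV_d^c$ with $\bigl||G|-r\bigr|>N/n$ is then at most
$2^{n+1}e^{-2N/(n^22^k)}=o(1/n)$. In \eqref{id} the terms of these classes
have absolute value at most $n$, and all other terms are $O(1/n)$. Hence
$I(\mV_d^c)=\log(N/r)+o(1)=1-\beta+o(1)$. \qed

\subsubsection{Proof of Theorem \ref{t4}}

The proof allows any $d\ge1$, including $d>n$. Write $B=B(n,d)$ and
$\lambda=\log(2N/B)$. The $B$ functions that take the value $1$ fewer than
$d$ times shatter no $d$-set. All their non-empty subsets are thus in
$\mV_d$, so
\begin{equation}\label{many}
|\mV_d|\ge2^{B-1}.
\end{equation}

\emph{Case 1: $\lambda\to1$.} Here $N-B=o(N)$. By \eqref{many},
Lemma~\ref{cover} with $T=1$ and $s=N$ has $\eps^2\le(n+N-B+1)/N\to0$, so
$I(\mV_d)\to1$. This is the case in which the original estimate is true. The
other two cases supply its correction.

\smallskip
\emph{Case 2: $\lambda\to\infty$.} The Sauer--Shelah lemma gives
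$I(\mV_d)\ge\lambda-1$. For the upper bound take $r=B/(16\lambda)$ in
\eqref{ineq}. Then $\log(N/r)=\lambda+\log\lambda+3$, so
$\log(eN/r)\le8\lambda$ and
\[
\sum_{i<r}\binom Ni\le\Bigl(\frac Nr\Bigr)^r\Bigl(1+\frac rN\Bigr)^N
\le\Bigl(\frac{eN}r\Bigr)^r\le2^{B/2}.
\]
By \eqref{many}, the last term of \eqref{ineq} is at most
$2^{1-B/2}\log B=O(1)$. Thus $I(\mV_d)\le\lambda+\log\lambda+O(1)$.

\smallskip
\emph{Case 3: $\lambda$ tends to a limit in $(1,\infty)$.} Let
$h=\lceil2\log n\rceil$. Given $G\in\mV_d$, start with $C=F$. While some
subcube $Q$ is disjoint from $G$ and has $|Q\cap C|\ge2^h$, replace $C$ by
$C\setminus Q$. The final set $C$ contains $G$. There are $3^n$ subcubes and
at most $N/n^2$ steps, so the number of possible final sets is
$T\le(3^n+1)^{N/n^2}\le4^{N/n}$.

A final set $C$ shatters no set $E'$ of size $d+h$. To see this, take a
$d$-set $E\subseteq E'$ and a pattern on $E$ that $G$ misses. This pattern
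defines a subcube $Q$ disjoint from $G$. If $C$ realized all $2^h$
extensions of the pattern to $E'$, we would have $|Q\cap C|\ge2^h$ and the
process would not have stopped. The Sauer--Shelah lemma now gives
$|C|\le s$, where
\[
s=B(n,d+h)\le B+h\binom n{\lfloor n/2\rfloor}=B+o(N).
\]
Enlarge each $C$ to size $s$ and apply Lemma~\ref{cover}. By \eqref{many},
\[
\log A\le n+2N/n+s-B+1=o(N).
\]
Since $s\ge B$ and $B/N$ has a positive limit, $\eps\to0$. Therefore
$I(\mV_d)=\log(2N/s)+o(1)=\lambda+o(1)$. \qed

\subsubsection{Proof of Theorem \ref{t5}}

Delete the $m$ sample coordinates. A class in $\mV_d(S_m)$ is constant on
them, so its size and VC-dimension do not change. This is a bijection from
$\mV_d(S_m)$ onto the property $\mV_d'$ of having VC-dimension below $d$ in
the space of binary functions on the other $n-m$ points. Hence
\[
1\le|\mV_d(S_m)|\le2^{2^{n-m}},
\qquad
I(\mV_d(S_m))=m+I(\mV_d').
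\]
The first relation gives the bounds on $\ell$. If $n-m\to\infty$, apply
Theorem~\ref{t4} to $\mV_d'$. If $n-m$ is constant, then $I(\mV_d')$ and
$\lambda(n-m,d)$ are bounded while $m\to\infty$, and the estimate follows
again. \qed

\end{document}
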